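\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newtheorem{fact}[lem]{Fact}
\newtheorem{claim}[lem]{Claim}
\newtheorem{condition}[lem]{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Psub}{\mathcal{P}_{\mathrm{sub}}}
\newcommand{\Plin}{\mathcal{P}_{\mathrm{lin}}}
\newcommand{\Pgau}{\mathcal{P}_{\mathrm{Gauss}}}
\DeclareMathOperator{\tr}{tr}

\title{Private Linear Regression in $T$ Steps:\\ Tight Rates and the Exact Optimality of Gradient Descent}
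\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On well-conditioned data in $p$ dimensions, private gradient descent fits a linear model from about $p$ samples, while perturbing the sufficient statistics takes $p^{3/2}$ \citep{brown24}. Both methods release noisy averages, the first repeatedly and the second once. We determine what each release is worth.

Consider all algorithms that spend a $\rho$-zCDP budget on $T$ adaptively chosen Gaussian releases, each an average of an arbitrary bounded statistic of any dimension. Up to a logarithmic factor, their minimax error is $\sqrt{p/n}+p/(\sqrt\rho n)+(p^{3/2}/(\sqrt\rho n))^T$, capped at one. When $\sqrt\rho n$ lies between $p$ and $p^{3/2}$ we find the exact limit. It is the reciprocal of a Chebyshev polynomial, and private gradient descent attains it.

The lower bounds hold for subgaussian data at every privacy level, and for exactly Gaussian data when the privacy error dominates the sampling error.
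\end{abstract}

\section{INTRODUCTION}

Many differentially private learning algorithms touch their data in just one way. They compute a bounded vector from each example, average, and add Gaussian noise. Each such release costs a pass over the data and, in a federated system, a round of communication.

\citet{brown24} compare two algorithms of this kind for least squares. Sufficient statistics perturbation makes one release and needs $n\approx p^{3/2}$ samples. Private gradient descent (DP-GD) makes logarithmically many releases, and they show that it needs only $n\approx p$. They explain the gap by the hardness of private covariance estimation.

That explanation accounts for the failure of one particular algorithm. It does not show that iterating helps. A single release could contain gradients at many points, or higher moments that pack several gradient steps together. For example, Gaussian data with covariance $\Sigma$ and regression vector $\theta^*$ satisfy
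\[
\E\big[(\norm{x}^2-\tr\Sigma)\,xy\big]=2\Sigma^2\theta^*,
\]
and gradient descent first sees this vector in its second step. We therefore ask: \emph{how accurate can $T$ noisy averages be, and can any choice of statistics beat $T$ gradients?}

We show that below $p^{3/2}$ samples no choice improves on gradients, even by a constant factor. Above that threshold second moments become useful, and each step multiplies the error by about $p^{3/2}/(\sqrt\rho n)$ until it reaches the usual private rate.

\subsection{Our Results}

\paragraph{Setting} If $\Sigma$ is known then one gradient suffices, so we take it to be unknown and well-conditioned. The choice $\kappa=4$ below gives the range $\frac12\I\preceq\Sigma\preceq2\I$ used in the No-Clipping Condition of \citet{brown24}.

\begin{defn}[Generative Settings]
Fix $\kappa>1$. A centered law of $(x,y)\in\R^p\times\R$ lies in $\Psub$ if $\Sigma=\E xx^\top$ has spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, the vector $\theta^*=\Sigma^{-1}\E xy$ has norm at most $1$, the residual $\xi=y-x^\top\theta^*$ has variance $1$, and every linear form $U$ of $(x,y)$ satisfies $\E e^U\le e^{\E U^2}$. It lies in $\Plin$ if in addition $\xi\sim\calN(0,1)$ is independent of $x$. It lies in $\Pgau$ if, further, $x$ is Gaussian.
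\end{defn}

\begin{defn}[$T$-Step Algorithm]\label{def:alg}
A $T$-step algorithm has noise scales with $\sum_{t=1}^T 2/(n\lambda_t)^2\le\rho$. At step $t$ it uses its coins and the earlier releases to choose a measurable map $\phi_t$ from $\R^{p+1}$ to the unit ball of a Euclidean space of any finite dimension. It then releases
\[
a_t=\frac1n\sum_{i=1}^n\phi_t(x_i,y_i)+\calN(0,\lambda_t^2\I).
\]
Its output is any function of its coins and $a_1,\dots,a_T$.
\end{defn}

Such an algorithm is $\rho$-zCDP \citep{bun16}. It may reuse all the data at every step, and its running time is unrestricted. Let $R_T(\mathcal P)$ be the infimum of those $\alpha$ for which some $T$-step algorithm, given $n$ i.i.d.\ rows from any law in $\mathcal P$, lands within distance $\alpha$ of $\theta^*$ with probability at least $3/4$. Throughout, we assume $n\ge p\ge\log n$ and write
\[
N=\sqrt\rho\,n .
\]

\paragraph{The Rate at Every Sample Size}

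\begin{thm}\label{thm:rate}
There are $c,C>0$, depending only on $\kappa$ and $T$, such that for $p\ge C$,
\[
c\min\Big\{1,\ \sqrt{\frac pn}+\frac pN+\Big(\frac{p^{3/2}}N\Big)^T\Big\}
\le R_T(\Psub)\le
C\Big(\sqrt{\frac pn}+\frac{p\sqrt{\log n}}N+\Big(\frac{p^{3/2}}N\Big)^T\Big).
\]
If $\rho n\le cp$, the same bounds hold for $R_T(\Pgau)$.
\end{thm}

The first two terms are the error bound of \citet{brown24}. The third is the price of stopping after $T$ steps. The condition $\rho n\le cp$ says that the privacy term $p/N$ dominates the sampling term $\sqrt{p/n}$.

For Gaussian data in that regime, the penalty for one step does not fade with more data: for all $N\ge p^{3/2}$ its error exceeds $p/N$ by a factor of order $\sqrt p$. With $T\ge2$ steps the penalty disappears at $N\approx p^{(3T-2)/(2T-2)}$.

\paragraph{The Exact Constant Below $p^{3/2}$} Put $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\Lambda_T=\frac12(q^{-T}+q^T)$. This is the degree-$T$ Chebyshev polynomial evaluated at $\frac{\kappa+1}{\kappa-1}$.

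\begin{thm}\label{thm:constant}
Fix $\kappa$ and $T$. Let $p\to\infty$ with $p\ll n$ and $p\sqrt{\log n}\ll N\ll p^{3/2}$. Then $R_T(\Plin)$ and $R_T(\Psub)$ tend to $1/\Lambda_T$. So does $R_T(\Pgau)$ if $\rho n\ll p$. The limit is attained by DP-GD with a fixed clipping threshold and Chebyshev step sizes.
\end{thm}

For $\kappa=4$, the best possible errors after one, two and three steps are $3/5$, $9/41$ and $27/365$. Our bounds also let $T$ grow, so we can count the steps needed to approach the non-private error.

\begin{cor}\label{cor:steps}
Fix $\rho>0$ and $\kappa=4$, and let $n=\lceil p^a\rceil$. For large $p$, the least $T$ with $R_T(\Psub)\le\sqrt{p/n}\,\log n$ is
\[
(1+o(1))\log_9(n/p)\quad\text{if }1<a<\tfrac32,
\qquad\qquad
\Big\lceil\frac{a-1}{2a-3}\Big\rceil\quad\text{if }a>\tfrac32 .
\]
The first statement also holds for $\Plin$.
\end{cor}

Thus privacy becomes free at $n\approx p^2$ with one step, at $p^{5/3}$ with two, and at $p^{8/5}$ with three. Below $p^{3/2}$, the logarithmic number of steps used by \citet{brown24} is necessary for every algorithm in Definition~\ref{def:alg}.

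\subsection{Techniques}

The upper bounds combine classical iterations with a uniform bound on the effect of clipping. The main work is in the lower bounds.

We split the coordinates into blocks and correlate neighboring blocks through random rotations $W_j$. The $j$-th block of $\theta^*$ is then a multiple of $v_j=W_jv_{j-1}$. Give the odd rotations to Alice and the even ones to Bob. If their messages leave each rotation close to uniform, they can follow this chain by only one link per round. We measure closeness in Wasserstein distance. Rotations are isometries, so the errors add along the chain, which is what preserves the exact constant.

When each row belongs to one party, a noisy average is a sum of two messages. These messages say little about the rotations: up to $N^2/m$ nats, they can be generated from $m$ random rows. With $m$ slightly below $p$, this is a small part of the roughly $p^2$ nats in a rotation exactly when $N\ll p^{3/2}$.

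\paragraph{Gaussian Data} A Gaussian row depends on all the rotations at once, so neither party can produce it. The fourth-moment identity above shows that a statistic can really cross two links in one step. We must rule this out to within $o(p)$ nats, since $O(p)$ nats could spell out the answer.

We write each row as a sum of independent shares, one per party, and have each party publish about $m$ extra shares. The mean of any statistic then splits into a term Alice can compute, a term Bob can compute, and a remainder of size $1/m$. The remainder costs $N^2/m^2$ nats, which is $o(p)$ in the same range $N\ll p^{3/2}$. The sampling fluctuation is left over. Adaptive statistics can inflate it by overfitting, but only in a few directions, and we absorb those at a cost of $O(1+\rho n)$ nats per step.

\subsection{Limitations and Future Work}

Our Gaussian lower bounds require $\rho n\lesssim p$. Outside that regime our hard laws are mixtures of two Gaussians. These lie in $\Plin$ when $N\ll p^{3/2}$, but only in $\Psub$ for larger $N$. We do not know whether both theorems hold for $\Pgau$ at every $\rho$.

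The lower bounds concern noisy averages accounted for by composition. Some such restriction is needed, because a trusted curator can iterate internally and release a single vector. Theorem~\ref{thm:rate} leaves a factor $\sqrt{\log n}$ in one term and does not track its constants in $T$. We report no experiments.

\subsection{Related Work}

\paragraph{Private Linear Regression}
Gradient methods with nearly linear sample complexity are due to \citet{varshney22}, \citet{liu23} and \citet{brown24}. A lower bound of the form $p/N$ is due to \citet{cai21}. Our preconditioned algorithm is a simple relative of noisy Newton methods \citep{avella23} and iterative Hessian mixing \citep{lev26}. The estimators of \citet{issp24} and \citet{anderson25} fall outside Definition~\ref{def:alg}. The $p^{3/2}$ barrier is known for covariance and subspace estimation \citep{dwork14,kamath22,narayanan23}, but those bounds do not constrain a regression algorithm that never estimates $\Sigma$.

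\paragraph{Privacy and Interaction}
\citet{smith17} asked whether private distributed learning needs interaction, and \citet{dagan20} proved exponential separations in the local model. Least squares is the easy case in that literature, since low-order moments solve it with polynomially many samples. Our results show that the polynomial depends on the number of rounds. \citet{menart25} count calls to a private gradient oracle. \citet{auddy26} study interaction when the features are divided between servers.

\paragraph{Lower Bounds for Iterative Methods}
Chebyshev iteration is classically optimal among methods that use matrix--vector products \citep{nemirovsky92}. \citet{kacham23} bound the rounds needed for matrix recovery from general linear measurements. Our measurements are nonlinear in $\Sigma$, unlimited in number, and computed on a reused sample.

We take the odd--even splitting of a tridiagonal matrix from \citet{arjevani15}. They prove multi-round bounds under a structural assumption on the algorithm, and an unconditional bound for one round. Revealing one link per round follows the pointer-chasing argument of \citet{nisan93}. We also use approximation by a small subsample \citep{blum08}, the decomposition of \citet{hoeffding48}, and the method of mixtures \citep{pena04}.

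\section{Private Gradient Descent in Few Steps}\label{sec:upper}

\paragraph{Notation} We write $\norm\cdot$ for Euclidean and operator norms, $\mathtt{CLIP}_\gamma(u)=u\min\{1,\gamma/\norm u\}$, and $\mu\phi=\int\phi\,d\mu$. Constants $c,C$ may change from line to line. They may depend on $\kappa$ in this section and are universal in Section~\ref{sec:lower}. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Algorithms}

Let $\bar g(\theta)=\frac1n\sum_i\mathtt{CLIP}_\gamma\big(x_i(x_i^\top\theta-y_i)\big)$. Starting from $\theta_0=0$, DP-GD sets
\[
\theta_t=\theta_{t-1}-\eta_t\big(\bar g(\theta_{t-1})+\calN(0,\lambda^2\I)\big),\qquad\lambda^2=2T\gamma^2/N^2 .
\]
This is a $T$-step algorithm. We consider two choices of step size.

\paragraph{Chebyshev Steps} For a period $T_0$, the values $1/\eta_t$ cycle through the roots of the degree-$T_0$ Chebyshev polynomial of the interval $[\kappa^{-1/2},\kappa^{1/2}]$.

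\paragraph{Preconditioned Steps} The first step spends half its budget on the gradient and half on the average of $x_ix_i^\top$, clipped to Frobenius norm $Cp$. Call that noisy average $\widetilde\Sigma$. Every update uses $\widetilde\Sigma^{-1}$ in place of $\eta_t$.

\subsection{Analyzing the Algorithms}

We do not need to rule out clipping. It is enough that clipping has little effect at every nearby point.

\begin{lem}[Clipping Has Little Effect]\label{lem:clip}
Let the data come from a law in $\Psub$. Let $B\ge1$ and $\gamma\ge CB\sqrt{p\log n}$. With probability at least $1-4e^{-p}$, we have $\max_i\norm{x_i}^2\le Cp$, the empirical covariance is within $C\sqrt{p/n}$ of $\Sigma$, and
\[
\norm{\bar g(\theta)-\Sigma(\theta-\theta^*)}\le CB\sqrt{p/n}\qquad\text{whenever }\norm{\theta-\theta^*}\le B .
\]
\end{lem}

\begin{thm}[Accuracy]\label{thm:upper}
Let the data come from a law in $\Psub$, let $p\ge\max\{C,T\}$, and put $\omega=\sqrt{p/n}+p\sqrt{T\log n}/N$. Assume $\omega\le c$. For a suitable $\gamma=\Theta(\sqrt{p\log n})$, each of the following holds with probability at least $3/4$.
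\begin{enumerate}[(a)]
\item With Chebyshev steps and $T=\ell T_0$, we have $\norm{\theta_T-\theta^*}\le\Lambda_{T_0}^{-\ell}+C\omega$. The constants depend only on $\kappa$ and $T_0$.
\item With preconditioned steps and $p^{3/2}/N\le c$, we have $\norm{\theta_T-\theta^*}\le C(p^{3/2}/N)^T+C\omega$. The constants depend only on $\kappa$ and $T$.
\end{enumerate}
\end{thm}

\section{Constructing Lower Bounds}\label{sec:lower}

The $T$-dependent lower bounds in the introduction all come from one statement.

\begin{thm}[Main Lower Bound]\label{thm:lower}
There is a universal constant $C_0$ with the following property. Let $h\ge1$ be an integer and $\zeta=C_0\sqrt{T^3h/p}$.
\begin{enumerate}[(a)]
\item If $N\le h^{3/2}$, then $R_T(\Plin)\ge(1-\zeta)/\Lambda_T$.
\item If $0<\eps\le\min\{\frac14,\frac12(1-\kappa^{-1/2})\}$ and $\eps N\le h^{3/2}$, then $R_T(\Psub)\ge(1-\zeta)\eps^T/4$.
\end{enumerate}
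If also $h\ge T(1+\rho n)$, both bounds hold for $R_T(\Pgau)$.
\end{thm}

Set $\eps=1$ in case (a). In both cases define
\[
L=T+1,\qquad k=\lfloor p/L\rfloor,\qquad m=\lceil h/\eps^2\rceil .
\]
We may assume $\zeta<1$. With $C_0$ large enough, we then have
\begin{equation}\label{eq:sizes}
k\ge p/(4T)\ge6h,\qquad N^2/m\le h^2 .
\end{equation}

\subsection{Hard Distributions}

A \emph{chain} is a pair of positive semidefinite tridiagonal matrices $\Gamma^A,\Gamma^B$ indexed by $\{0,\dots,L\}$, with $\Gamma^A_{j,j-1}=0$ for even $j$ and $\Gamma^B_{j,j-1}=0$ for odd $j$. Write $\Gamma=\Gamma^A+\Gamma^B$, let $J$ be its restriction to $\{1,\dots,L\}$, and put
\[
\beta=\Gamma_{1,0}J^{-1}e_1,\qquad\sigma_0^2=\Gamma_{0,0}-\beta^\top J\beta\ge0 .
\]
The chain is \emph{admissible} if $J$ has spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, $\norm\beta\le1$, and $\sigma_0\le1$.

Draw $v_0$ uniformly from the unit sphere of $\R^k$ and $W_1,\dots,W_L$ uniformly from $\SO(k)$, all independently. Write $W=(W_1,\dots,W_L)$ and $v_j=W_jv_{j-1}$. Let $\mu_A$ be the centered Gaussian law of a vector $z=(z_0,\dots,z_L,z')$, with $z_j\in\R^k$ and $z'\in\R^{p-Lk+1}$, in which
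\[
\E z_jz_j^\top=\Gamma^A_{j,j}\I,\qquad\E z_jz_{j-1}^\top=\Gamma^A_{j,j-1}W_j,\qquad\E z'z'^\top=\tfrac12\I,
\]
and all other pairs of blocks are uncorrelated. Define $\mu_B$ in the same way from $\Gamma^B$. Then $\mu_A$ depends only on the odd rotations and $\mu_B$ only on the even ones.

We turn $z$ into a row. The covariate $x$ consists of $z_1,\dots,z_L$ and all but the last coordinate of $z'$. The response is $y=\ip{z_0}{v_0}+\sqrt{1-\sigma_0^2}\,z'_{\rm last}$. From independent \emph{shares} $z^A\sim\mu_A$ and $z^B\sim\mu_B$ we obtain two laws with the same covariance:
\begin{itemize}
\item the \emph{Gaussian law}, with $z=z^A+z^B$;
\item the \emph{mixture law}, with $z=\sqrt2z^A$ or $z=\sqrt2z^B$ according to a fair coin.
\end{itemize}

\begin{lem}[Hard Distributions]\label{lem:chains}
For an admissible chain, the Gaussian law lies in $\Pgau$ and the mixture law lies in $\Psub$. The mixture law lies in $\Plin$ if $\sigma_0=0$. Both laws have $\theta^*=(\beta_1v_1,\dots,\beta_Lv_L,0)$. Moreover:
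\begin{enumerate}[(a)]
\item Some admissible chain has $\sigma_0=0$ and $|\beta_L|\ge1/\Lambda_T$.
\item For $\eps$ as in Theorem~\ref{thm:lower}(b), consider the chain with $\Gamma^A_{j,j}=\Gamma^B_{j,j}=\frac12$, $\Gamma_{1,0}=\frac14$, and $\Gamma_{j,j-1}=\eps$ for $j\ge2$. It is admissible and has $|\beta_L|\ge\eps^T/4$.
\end{enumerate}
\end{lem}

We use chain (a) for case (a) of Theorem~\ref{thm:lower} and chain (b) for case (b). It remains to show that $T$ steps reveal almost nothing about $v_L$.

\subsection{A Condition that Hides the Last Block}

For a random unit vector or rotation $U$ and any random variable $Z$, define
\[
d(U\mid Z)^2=\E\,\mathsf W_2^2\big(\Law(U\mid Z),\ \text{uniform}\big).
\]
Here $\mathsf W_2$ is the Wasserstein distance for the Euclidean or Frobenius norm.

A \emph{conversation} consists of inputs $X_A,X_B$, public coins $\Pi_{-1}$, and messages $Y^A_t,Y^B_t$ for $t=0,\dots,T$. Alice's input $X_A$ contains the odd rotations. Bob's input $X_B$ contains the even rotations and $v_0$, and his first message $Y^B_0$ contains $v_0$. Let $\Pi_t$ collect the coins and all messages through round $t$.

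A law of these variables is a \emph{protocol} if it has two properties. First, $X_A$, $X_B$ and $\Pi_{-1}$ are independent. Second, in each round the parties draw their messages independently, each using only their own input and $\Pi_{t-1}$.

\begin{condition}[Hiding Condition]\label{cond:hide}
A law $P$ on conversations satisfies the Hiding Condition with value $H$ if $v_0$ is uniform and independent of $\Pi_{-1}$, and
\begin{enumerate}[(i)]
\item $\KL(P\|Q)\le H$ for some protocol $Q$;
\item under $P$, we have $d(W_{t+1}\mid\Pi_t,W_1,\dots,W_t)^2\le H$ for $t=0,\dots,T$.
\end{enumerate}
\end{condition}

\begin{lem}[One Link per Round]\label{lem:chase}
Under the Hiding Condition, $d(v_L\mid\Pi_T)\le CL\sqrt{H/k}$.
\end{lem}

\subsection{Simulating an Algorithm}

Two lemmas help us verify part (ii) of the condition.

\begin{lem}[Subsampling]\label{lem:sub}
Fix a $T$-step algorithm, its coins, and a data set. Sample $m'$ rows uniformly with replacement. Let $P'$ be the law of $(a_1,\dots,a_T)$, and let $Q'$ be its law when every average is taken over the sampled rows instead. Then $\E\,\KL(P'\|Q')\le N^2/(4m')$.
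\end{lem}

\begin{lem}[Few Shares Reveal Little]\label{lem:few}
Let $D$ be a list of draws from $\mu_A$ and $\mu_B$ that are independent given $W$. Suppose at most $M$ of them come from the law that involves $W_j$. Let $Y$ satisfy $I(W;Y\mid D)\le I_0$, and write $d_j=d(W_j\mid D,Y,W_1,\dots,W_{j-1})$.
\begin{enumerate}[(i)]
\item If $M\le k/2$, then $d_j^2\le C(M+I_0/k)$.
\item For chain (b), $j\ge2$ and any $M$, we have $d_j^2\le C(M\eps^2+I_0/k)$.
\end{enumerate}
\end{lem}

A conversation \emph{simulates} an algorithm if some function of $\Pi_T$ has the same joint law with $(W,v_0)$ as the algorithm's output.

\begin{lem}[Mixture Data]\label{lem:mix}
Every $T$-step algorithm run on the mixture law is simulated by a conversation that satisfies the Hiding Condition with value $Ch$.
\end{lem}

\begin{lem}[Gaussian Data]\label{lem:gauss}
If $h\ge T(1+\rho n)$, the same holds for the Gaussian law.
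\end{lem}

Theorem~\ref{thm:lower} follows by combining these simulations with Lemmas~\ref{lem:chains} and~\ref{lem:chase}.

\begin{thebibliography}{99}\small
\bibitem[Anderson et~al.(2025)]{anderson25} P.~Anderson, A.~Bakshi, M.~Majid, and S.~Tiegel. Sample-optimal private regression in polynomial time. arXiv:2503.24321, 2025.
\bibitem[Arjevani and Shamir(2015)]{arjevani15} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Auddy et~al.(2026)]{auddy26} A.~Auddy, T.~T. Cai, and A.~Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.
\bibitem[Avella-Medina et~al.(2023)]{avella23} M.~Avella-Medina, C.~Bradshaw, and P.-L. Loh. Differentially private inference via noisy optimization. \emph{Annals of Statistics}, 2023.
\bibitem[Bakry and \'Emery(1985)]{bakry85} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.
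\bibitem[Blum et~al.(2008)]{blum08} A.~Blum, K.~Ligett, and A.~Roth. A learning theory approach to non-interactive database privacy. \emph{STOC}, 2008.
\bibitem[Brown et~al.(2024a)]{brown24} G.~Brown, K.~Dvijotham, G.~Evans, D.~Liu, A.~Smith, and A.~Thakurta. Private gradient descent for linear regression: Tighter error bounds and instance-specific uncertainty estimation. \emph{ICML}, 2024.
\bibitem[Brown et~al.(2024b)]{issp24} G.~Brown, J.~Hayase, S.~Hopkins, W.~Kong, X.~Liu, S.~Oh, J.~C. Perdomo, and A.~Smith. Insufficient statistics perturbation: Stable estimators for private least squares. \emph{COLT}, 2024.
\bibitem[Bun and Steinke(2016)]{bun16} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem[Cai et~al.(2021)]{cai21} T.~T. Cai, Y.~Wang, and L.~Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. \emph{Annals of Statistics}, 2021.
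\bibitem[Dagan and Feldman(2020)]{dagan20} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem[de~la Pe\~na et~al.(2004)]{pena04} V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 2004.
\bibitem[Dwork et~al.(2014)]{dwork14} C.~Dwork, K.~Talwar, A.~Thakurta, and L.~Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. \emph{STOC}, 2014.
\bibitem[Hoeffding(1948)]{hoeffding48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 1948.
\bibitem[Kacham and Woodruff(2023)]{kacham23} P.~Kacham and D.~P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
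\bibitem[Kamath et~al.(2022)]{kamath22} G.~Kamath, A.~Mouzakis, and V.~Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. \emph{NeurIPS}, 2022.
\bibitem[Lev et~al.(2026)]{lev26} O.~Lev, M.~Shenfeld, V.~Srinivasan, K.~Ligett, and A.~C. Wilson. Near-optimal private linear regression via iterative Hessian mixing. arXiv:2601.07545, 2026.
\bibitem[Liu et~al.(2023)]{liu23} X.~Liu, P.~Jain, W.~Kong, S.~Oh, and A.~S. Suggala. Near optimal private and robust linear regression. arXiv:2301.13273, 2023.
\bibitem[Menart and Nikolov(2025)]{menart25} M.~Menart and A.~Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
\bibitem[Narayanan(2023)]{narayanan23} S.~Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.
\bibitem[Nemirovsky(1992)]{nemirovsky92} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 1992.
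\bibitem[Nisan and Wigderson(1993)]{nisan93} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 1993.
\bibitem[Otto and Villani(2000)]{otto00} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 2000.
\bibitem[Smith et~al.(2017)]{smith17} A.~Smith, A.~Thakurta, and J.~Upadhyay. Is interaction necessary for distributed private learning? \emph{IEEE Symposium on Security and Privacy}, 2017.
\bibitem[Varshney et~al.(2022)]{varshney22} P.~Varshney, A.~Thakurta, and P.~Jain. (Nearly) optimal private linear regression for sub-Gaussian data via adaptive clipping. \emph{COLT}, 2022.
\bibitem[Vershynin(2018)]{vershynin18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

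\section{Preliminaries}

\subsection{Information and Privacy}

We use the chain rule, data processing and Fano's inequality freely, along with the following standard facts.

\begin{fact}\label{fact:info}
\begin{enumerate}[(i)]
\item For any laws $Q_Z$ that depend only on $Z$, we have $I(U;Y\mid Z)\le\E\,\KL(\Law(Y\mid U,Z)\|Q_Z)$.
\item If $U$ and $Y$ are independent given $Z$ under $Q$, then under $P$ we have $I(U;Y\mid Z)\le\KL(P\|Q)$.
\item (Donsker--Varadhan) If $\E e^{f(U,y)}\le e^r$ for every fixed $y$, then $\E f(U,Y)\le r+I(U;Y)$.
\end{enumerate}
\end{fact}

\begin{claim}[\citealp{bun16}]\label{claim:mi}
If a $\rho$-zCDP algorithm runs on $n$ independent rows, the mutual information between the rows and its output is at most $\rho n$.
\end{claim}

\subsection{Transport and Concentration}

The quantity $d(U\mid Z)$ is the least $L^2$ distance from $U$ to a uniform variable independent of $Z$. A minimizer can be drawn from $(U,Z)$ with fresh randomness. It follows that $d$ can only grow when we condition on more, and that $d(U\mid Z)\le d(U'\mid Z)+\norm{U-U'}_{L^2}$.

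\begin{claim}[\citealp{bakry85,otto00}]\label{claim:transport}
Let $k\ge3$ and let $\pi$ be uniform on $\SO(k)$ or on the unit sphere of $\R^k$. Every law $\nu$ on the same space satisfies $\mathsf W_2^2(\nu,\pi)\le\frac Ck\KL(\nu\|\pi)$, with $C$ universal.
\end{claim}

\begin{claim}[\citealp{vershynin18}, Theorem 4.6.1]\label{claim:cov}
Let $w_1,\dots,w_s$ be i.i.d.\ copies of $(x,\xi)$ under a law in $\Psub$. For $t\ge0$, with probability at least $1-2e^{-t}$,
\[
\Big\|\sum_{i=1}^s\big(w_iw_i^\top-\E w_iw_i^\top\big)\Big\|\le C\big(\sqrt{s(p+t)}+p+t\big),
\]
where $C$ depends only on $\kappa$.
\end{claim}

\section{Deferred Proofs}\label{sec:proofs}

\subsection{Clipping and Accuracy}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Let $w_i=(x_i,\xi_i)$. Apply Claim~\ref{claim:cov} to all $n$ rows with $t=p$. This gives the covariance bound. Since $\E x\xi=0$, it also gives the gradient bound in the absence of clipping.

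Let $s=\lceil p/\log n\rceil$. There are at most $n^s\le e^{2p}$ sets of $s$ rows. Applying the claim to each with $t=3p$ shows that $\norm{\sum_{i\in S}w_iw_i^\top}\le Cp$ whenever $|S|\le s$. In particular $\norm{x_i}^2\le Cp$.

Now fix $\theta$ within $B$ of $\theta^*$. The residuals $r_i=\xi_i-x_i^\top(\theta-\theta^*)$ satisfy $\sum_{i\in S}r_i^2\le CpB^2$ for every such $S$. So fewer than $s$ of them exceed a suitable multiple of $B\sqrt{\log n}$ in absolute value, and only those rows can be clipped. Call that set $S$. Clipping changes the mean gradient by $\frac1n\sum_{i\in S}\tau_ir_ix_i$ for some $\tau_i\in[0,1]$. This has norm at most $\frac1n\sqrt{Cp}\sqrt{CpB^2}\le CB\sqrt{p/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All gradient noise vectors have norm at most $C\lambda\sqrt p$, except with probability $Te^{-p}$. Assume this and the event of Lemma~\ref{lem:clip}. While $\norm{\theta_{t-1}-\theta^*}\le B$, the noisy gradient is within $CB\omega$ of $\Sigma(\theta_{t-1}-\theta^*)$.

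\textbf{Part (a).} Take $B=3\kappa^{T_0}$. Each $\I-\eta_t\Sigma$ has norm at most $\kappa$. Their product over one period is the Chebyshev polynomial normalized to equal $1$ at zero, so it has norm at most $1/\Lambda_{T_0}<1$. For small $\omega$, a period that starts at distance $\delta\le2$ from $\theta^*$ therefore stays within distance $B$. It ends at distance at most $\delta/\Lambda_{T_0}+C\omega\le2$. Summing a geometric series gives the bound.

\textbf{Part (b).} Take $B=1$. No matrix $x_ix_i^\top$ is clipped. The noise in $\widetilde\Sigma$ has independent entries of standard deviation $O(p/N)$, so its operator norm is $O(p^{3/2}/N)$ with probability at least $0.99$. Hence $\norm{\widetilde\Sigma^{-1}}\le C$ and
\[
\norm{\I-\widetilde\Sigma^{-1}\Sigma}\le\delta:=C\big(p^{3/2}/N+\sqrt{p/n}\big)\le\tfrac12 .
\]
Each step multiplies the error by at most $\delta$ and adds at most $C\omega\le\frac12$. The error stays at most $1$ and ends at most $\delta^T+2C\omega$. Finally, $\delta^T\le C(p^{3/2}/N)^T+C\omega$.
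\end{proof}

\subsection{Hard Distributions}

\begin{proof}[Proof of Lemma~\ref{lem:chains}]
Rotating block $j$ by $(W_j\cdots W_1)^\top$ turns $\Sigma$ into $(J\otimes\I)\oplus\I$, so its spectrum is in range. For the stated $\theta^*$, block $j$ of $\Sigma\theta^*$ is $(J\beta)_jv_j$. This matches $\E xy=(\Gamma_{1,0}v_1,0,\dots,0)$. The variable $\ip{z_0}{v_0}-x^\top\theta^*$ has variance $\sigma_0^2$, so $\xi$ has variance $1$.

Each component of the mixture is a centered Gaussian whose covariance is at most twice that of the mixture. This gives $\E e^U\le e^{\E U^2}$. If $\sigma_0=0$, then $\xi=z'_{\rm last}$ almost surely, which is standard normal and independent of $x$.

\textbf{Part (a).} Let $\tau_0<\dots<\tau_T$ be the extreme points of the degree-$T$ Chebyshev polynomial of $[\kappa^{-1/2},\kappa^{1/2}]$, and let $\ell_0,\dots,\ell_T$ be their Lagrange basis. With a suitable sign, that polynomial equals $(-1)^i$ at $\tau_i$ and $\Lambda_T$ at $0$. Since $\ell_i(0)$ has sign $(-1)^i$, we get $\sum_i|\ell_i(0)|=\Lambda_T$.

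Let $J_0=\mathrm{diag}(\tau_i)$, and let $b$ be the unit vector with entries $\sqrt{|\ell_i(0)|/\Lambda_T}$. Every polynomial $f$ of degree at most $T$ with $f(0)=1$ satisfies
\[
1\le\sum_i|\ell_i(0)|\,|f(\tau_i)|\le\Lambda_T\norm{f(J_0)b}
\]
by Cauchy--Schwarz. So $b$ is at distance at least $1/\Lambda_T$ from the span of $J_0b,\dots,J_0^Tb$.

The vectors $J_0b,\dots,J_0^Lb$ are linearly independent. Apply Gram--Schmidt to them, and let $J$ and $\beta$ represent $J_0$ and $b$ in the resulting basis. Then $J$ is tridiagonal, $J\beta$ is a multiple of $e_1$, $\norm\beta=1$, and $|\beta_L|\ge1/\Lambda_T$.

Set $\Gamma_{1,0}=(J\beta)_1$ and $\Gamma_{0,0}=\beta^\top J\beta$. The Schur complement of $J$ in $\Gamma$ is $\sigma_0^2=0$, so $\Gamma$ is positive semidefinite. Its Cholesky factorization writes it as a sum of positive semidefinite rank-one matrices, each supported on a pair $\{j-1,j\}$. Assign each to $\Gamma^A$ or $\Gamma^B$ by the parity of $j$.

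\textbf{Part (b).} Both matrices are positive semidefinite because their off-diagonal entries are at most $\frac14$. The spectrum of $J$ lies in $[1-2\eps,1+2\eps]$, which is in range. Also $\norm\beta\le\frac12$ and $\sigma_0^2\le\Gamma_{0,0}=1$. Cramer's rule gives $|\beta_L|=\eps^T/(4\det J)$, and $\det J\le1$ by Hadamard's inequality.
\end{proof}

\subsection{Hiding the Last Block}

\begin{proof}[Proof of Lemma~\ref{lem:chase}]
Let $G_t=(\Pi_t,v_0,\dots,v_t)$ and $\delta_t=d(v_{t+1}\mid G_t)$, so that $\delta_{-1}=0$. It suffices to show $\delta_t\le\delta_{t-1}+C\sqrt{H/k}$ for $t=0,\dots,T$.

Suppose $t$ is odd; for even $t$, exchange the parties. Alice can compute $v_t$ from $X_A$ and $G_{t-1}$, and Bob holds $W_{t+1}$.

\textbf{Setup.} Under $Q$, appending each $v_s$ to its owner's round-$s$ message gives another protocol. In a protocol the inputs remain independent given the transcript. So under $Q$, the pairs $(X_A,Y^A_t)$ and $(X_B,Y^B_t)$ are independent given $G_{t-1}$.

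From now on we work under $P$. Using fresh randomness, draw two more variables.
\begin{itemize}
\item From $(v_t,G_{t-1})$, draw a uniform unit vector $u$, independent of $G_{t-1}$, with $\norm{u-v_t}_{L^2}=\delta_{t-1}$.
\item From $(W_{t+1},G_{t-1},Y^B_t)$, draw a uniform rotation $O$, independent of $(G_{t-1},Y^B_t)$, with $\E\norm{O-W_{t+1}}_F^2\le H$.
\end{itemize}
The second is possible by part (ii) of the condition, because $(G_{t-1},Y^B_t)$ is a function of $(\Pi_t,W_1,\dots,W_t)$. Part (i), Fact~\ref{fact:info}(ii) and data processing give
\begin{equation}\label{eq:cmi}
I\big(Y^A_t,v_t,u\,;\ Y^B_t,W_{t+1},O\ \big|\ G_{t-1}\big)\le H .
\end{equation}

\textbf{The vector $Ou$ is close to $v_{t+1}$.} By \eqref{eq:cmi}, the law of $u$ given $(G_{t-1},W_{t+1},O)$ has expected divergence at most $H$ from uniform. Claim~\ref{claim:transport} gives a uniform $u'$, independent of $(W_{t+1},O)$, with $\E\norm{u-u'}^2\le CH/k$. By independence, $\E\norm{(W_{t+1}-O)u'}^2\le H/k$. Therefore
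\[
\norm{v_{t+1}-Ou}_{L^2}\le\norm{v_t-u}_{L^2}+\norm{(W_{t+1}-O)u'}_{L^2}+2\norm{u-u'}_{L^2}\le\delta_{t-1}+C\sqrt{H/k}.
\]

\textbf{The vector $Ou$ is nearly uniform given $G_t$.} By \eqref{eq:cmi} and the chain rule, $I(O;Y^A_t,v_t,u\mid G_{t-1},Y^B_t)\le H$. So the law of $O$ given $(G_t,u)$ has expected divergence at most $H$ from uniform. By data processing, so does the law of $Ou$. Claim~\ref{claim:transport} gives $d(Ou\mid G_t)\le C\sqrt{H/k}$. Adding the two bounds completes the step.
\end{proof}

\subsection{Simulating an Algorithm}

Recall from Definition~\ref{def:alg} that $\sum_t\lambda_t^{-2}\le N^2/2$.

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
By the chain rule, the divergence is $\sum_t\E\norm{b_t}^2/(2\lambda_t^2)$, where $b_t$ is the difference between the two averages of $\phi_t$. The expectation is under $P'$, where $\phi_t$ does not depend on the subsample. Averaging over the subsample gives $\E\norm{b_t}^2\le1/m'$.
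\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Each draw splits into independent pieces, and $W_j$ enters only through the piece $(z_{j-1},z_j)$ of at most $M$ draws. Write $W_{<j}=(W_1,\dots,W_{j-1})$.

\textbf{Part (i).} We may take $M$ to be the exact number of such pieces. Represent each as $(\alpha_1g,\ \alpha_2W_jg+\alpha_3g')$, with fixed scalars $\alpha_i$ and independent standard Gaussian vectors $g,g'$. Let $E$ list the $M$ pairs $(g,W_jg)$. We can draw $E$ from its conditional law given $(W,D)$, independently of $Y$. Then $I(W,E;Y\mid D)\le I_0$, so
\[
I(W_j;Y\mid D,E,W_{<j})\le I_0 .
\]
Given $(D,E,W_{<j})$, the matrix $W_j$ is uniform among rotations with prescribed values on an $M$-dimensional subspace. Call this law $\nu$. Its support is an isometric copy of $\SO(k-M)$. By Claim~\ref{claim:transport}, conditioning further on $Y$ moves $\nu$ by at most $CI_0/k$ in expected squared Wasserstein distance.

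It remains to compare $\nu$ with the uniform law on $\SO(k)$. Every rotation in the support of $\nu$ sends a fixed orthonormal basis of the subspace to the same $M$-frame. Draw an independent uniform $M$-frame. Choose $O\in\SO(k)$ that carries the first frame to the second and is the identity on the orthogonal complement of a $2M$-dimensional subspace. If $U\sim\nu$, then $OU$ is uniform and $\norm{OU-U}_F^2\le8M$. The triangle inequality finishes this part.

\textbf{Part (ii).} Each piece has divergence $-\frac k2\log(1-4\eps^2)\le4k\eps^2$ from $\calN(0,\frac12\I)$. Hence $I(W_j;D,Y,W_{<j})\le4Mk\eps^2+I_0$. Apply Claim~\ref{claim:transport}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Add $n$ independent shares to each party's input. The public coins contain the algorithm's coins and $n$ fair labels, which say whose share forms each row. In round $0$, Bob sends $v_0$. In round $t\ge1$, each party sends $\frac1n\sum\phi_t$, summed over their own rows, plus noise $\calN(0,\frac12\lambda_t^2\I)$. The two messages add up to $a_t$. This is a protocol, so part (i) of the Hiding Condition holds with $Q=P$.

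Part (ii) is trivial for $t=0$. For $t\ge1$, draw $m$ uniform row indices, and let $D$ list both parties' shares at the distinct indices drawn. The two messages of a round form a single release of the statistic $(\phi_t\mathbf 1_{\text{Alice's row}},\phi_t\mathbf 1_{\text{Bob's row}})$. That statistic has norm at most $1$ and is released with noise variance $\lambda_t^2/2$. Lemma~\ref{lem:sub}, with $2N^2$ in place of $N^2$, and Fact~\ref{fact:info}(i) give
\[
I(W;\Pi_T\mid D,\text{indices})\le N^2/(2m)\le hk,
\]
using \eqref{eq:sizes}. Apply Lemma~\ref{lem:few} with $M=m$ for each value of the indices, and average. For chain (a) we use its part (i) and $m=h$. For chain (b) we use its part (ii) and $m\eps^2\le2h$. Either way, $d(W_{t+1}\mid\Pi_t,W_1,\dots,W_t)^2\le Ch$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $r=\lceil\rho n\rceil$, so that $Tr\le h\le m$. Let $\mu=\mu_A*\mu_B$, where $*$ denotes convolution. We regard each $\phi_t$ as a function of $z$.

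\textbf{The conversation.} Each party holds $n$ shares, and the data point $z^{(i)}$ is the sum of their $i$-th shares. Alice also holds $h$ extra draws from $\mu_A$, and Bob holds $m$ extra draws from $\mu_B$. Call their empirical measures $\hat\mu_A$ and $\hat\mu_B$. The public coins contain the algorithm's coins and $r$ independent uniform row indices.

In round $0$ the parties publish $v_0$, their extra draws, and their shares of the $r$ indexed rows. This makes $2r$ points $\tilde z_1,\dots,\tilde z_{2r}$ public: the $r$ indexed data points, and $r$ independent draws from $\mu$ formed by adding the first $r$ extra draws in pairs.

In round $t\ge1$, decompose
\[
\frac1n\sum_i\phi_t(z^{(i)})=(\mu_A*\hat\mu_B)\phi_t+\big(\hat\mu_A*(\mu_B-\hat\mu_B)\big)\phi_t+(\Delta_t+F_t),
\]
where
\[
\Delta_t=\big((\mu_A-\hat\mu_A)*(\mu_B-\hat\mu_B)\big)\phi_t,\qquad F_t=\frac1n\sum_i\phi_t(z^{(i)})-\mu\phi_t .
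\]
Add independent noise $\calN(0,\frac13\lambda_t^2\I)$ to each of the three terms, and call the results $Y^1_t,Y^2_t,Y^3_t$. Alice's message is $(Y^1_t,Y^3_t)$ and Bob's is $Y^2_t$. The algorithm receives only $a_t=Y^1_t+Y^2_t+Y^3_t$.

This defines a law $P$ that simulates the algorithm. Under $P$, the data and the statistics $\phi_t$ are jointly independent of the extra draws and the public indices, given $(W,v_0)$.

Alice can generate $Y^1_t$ and Bob can generate $Y^2_t$. We obtain a protocol $Q$ by having Alice draw $Y^3_t$ from $\calN(0,\frac13\lambda_t^2V_t)$, where
\[
V_t=\I+\sum_{s=1}^{2r}\phi_t(\tilde z_s)\phi_t(\tilde z_s)^\top .
\]
We have $V_t\succeq\I$ and $\log\det V_t\le2r$. The chain rule and the formula for the divergence between Gaussians give
\begin{equation}\label{eq:kl}
\KL(P\|Q)\le\sum_{t=1}^T\Big(r+\frac3{\lambda_t^2}\,\E_P\big[\norm{\Delta_t}^2+F_t^\top V_t^{-1}F_t\big]\Big).
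\end{equation}
We bound the two expectations for a fixed $t$. We drop that subscript and condition on $(W,v_0)$.

\textbf{The cross term.} Fix $\phi$. Let $\phi^\circ(a,b)$ be the function $\phi(a+b)$ centered in each argument. Then $\Delta$ is the average of $\phi^\circ$ over the $hm$ pairs of extra draws. Distinct pairs give uncorrelated terms, each with second moment at most $1$. Thus
\begin{equation}\label{eq:cross}
\E\norm\Delta^2\le1/(hm).
\end{equation}

\textbf{The fluctuation: averaging over the public points.} Fix $\phi$ and the data. Define
\[
S=\mu(\phi\phi^\top)+\frac1n\sum_i\phi(z^{(i)})\phi(z^{(i)})^\top,\qquad\Psi=F^\top(\I+rS)^{-1}F .
\]
The ridge regression identity says
\[
F^\top V^{-1}F=\min_{b\in\R^{2r}}\Big\{\norm b^2+\Big\|F-\sum_sb_s\phi(\tilde z_s)\Big\|^2\Big\}.
\]
Take $b_s=\ip w{\phi(\tilde z_s)}$ with $w=(\I+rS)^{-1}F$, and average over the $\tilde z_s$. Then $\E\norm b^2=rw^\top Sw$. The sum $\sum_sb_s\phi(\tilde z_s)$ has mean $rSw=F-w$ and total variance at most $rw^\top Sw$. Hence
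\[
\E\big[F^\top V^{-1}F\ \big|\ \phi,\text{data}\big]\le\norm w^2+2rw^\top Sw\le2\Psi .
\]

\textbf{The fluctuation: averaging over the data.} First let $\phi$ be any fixed statistic. For i.i.d.\ bounded scalars $U,U'$, symmetry and $\cosh u\le e^{u^2/2}$ give $\E e^{(U-U')-(U-U')^2/2}\le1$. Since $(U-U')^2/2\le U^2+U'^2$, Jensen's inequality in $U'$ gives $\E e^{U-\E U-U^2-\E U^2}\le1$. Apply this to $U=\ip w{\phi(z^{(i)})}$ and multiply over $i$. For every fixed vector $w$,
\[
\E\exp\big(n\ip wF-nw^\top Sw\big)\le1 .
\]
Integrating over $w\sim\calN(0,\frac r{2n}\I)$ gives $\E\big[\det(\I+rS)^{-1/2}e^{nr\Psi/4}\big]\le1$. Because $\tr S\le2$, it follows that $\E e^{nr\Psi/4}\le e^r$.

The actual statistic $\phi_t$ is a $\rho$-zCDP function of the data. By Claim~\ref{claim:mi} and Fact~\ref{fact:info}(iii), $\frac{nr}4\E\Psi\le r+\rho n\le2r$. Therefore
\begin{equation}\label{eq:fluct}
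\E F^\top V^{-1}F\le16/n .
\end{equation}

\textbf{Part (i) of the condition.} Combining \eqref{eq:kl}, \eqref{eq:cross}, \eqref{eq:fluct} and \eqref{eq:sizes},
\[
\KL(P\|Q)\le Tr+\frac{3N^2}{2hm}+24\rho n\le27h .
\]

\textbf{Part (ii) of the condition.} Round $0$ reveals at most $2h$ draws from $\mu_A$. So Lemma~\ref{lem:few}(i), with $I_0=0$, handles $t=0$.

For $t\ge1$, take $m$ further independent draws from $\mu_A$, with empirical measure $\tilde\mu_A$. Let $D$ list these and all distinct shares published in round $0$. It has at most $3m$ draws from each law. Consider the following reference law for rounds $1,\dots,T$, which uses only $D$, $v_0$ and the coins:
\[
Y^1_t\sim\calN\big((\tilde\mu_A*\hat\mu_B)\phi_t,\tfrac13\lambda_t^2\I\big),\qquad Y^2_t\sim\calN(0,\tfrac13\lambda_t^2\I),\qquad Y^3_t\sim\calN(0,\tfrac13\lambda_t^2V_t).
\]
Under $P$, each of the first two means is off by an average of $m$ conditionally independent centered vectors of second moment at most $1$. Each therefore has mean squared error at most $1/m$. The third message contributes the divergence bounded in \eqref{eq:kl}. By Fact~\ref{fact:info}(i),
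\[
I(W;\Pi_T\mid D,\text{indices})\le\frac{3N^2}{2m}+27h\le Chk .
\]
Apply Lemma~\ref{lem:few} with $M=3m$, exactly as in the proof of Lemma~\ref{lem:mix}. For chain (a), note that $3m=3h\le k/2$.
\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the chain from Lemma~\ref{lem:chains}, and simulate the algorithm using Lemma~\ref{lem:mix} or Lemma~\ref{lem:gauss}. Lemma~\ref{lem:chase} gives a uniform unit vector $u$, independent of $\Pi_T$, with $\E\norm{u-v_L}\le CL\sqrt{h/k}$.

Block $L$ of the output is a multiple of some unit vector $w$ determined by $\Pi_T$. The distance from $u$ to the line spanned by $w$ is at least $1-|\ip uw|$. So the algorithm's error is at least $|\beta_L|(1-Z)$, where $Z=|\ip uw|+\norm{u-v_L}$. By \eqref{eq:sizes},
\[
\E Z\le k^{-1/2}+CL\sqrt{h/k}\le\zeta/2
\]
when $C_0$ is large enough. By Markov's inequality, the error is at least $(1-\zeta)|\beta_L|$ with probability at least $\frac12$. The same is then true for some fixed value of $(W,v_0)$.
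\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bound is Theorem~\ref{thm:upper}(b). When its smallness assumptions fail, the output $0$ suffices.

For the third term of the lower bound, take $h=\lfloor p/(4C_0^2T^3)\rfloor$, so that $\zeta\le\frac12$. Take the largest $\eps$ allowed by Theorem~\ref{thm:lower}(b). The resulting bound is $\eps^T/8\ge c\min\{1,p^{3/2}/N\}^T$. If $\rho n\le cp$ and $p\ge C$, then $h\ge T(1+\rho n)$, so the bound holds for $\Pgau$.

The other two terms are standard, and we include a short proof for our model. Let $x\sim\calN(0,\I)$, and let $\theta^*$ be uniform on a set of $e^{\Omega(p)}$ vectors of norm $\alpha\le1$ at pairwise distance at least $\alpha$. Any $m'$ rows carry at most $m'\alpha^2/2$ nats about $\theta^*$. By Lemma~\ref{lem:sub} with $m'=\lceil N/\alpha\rceil$, the releases carry at most
\[
\min\Big\{\frac{n\alpha^2}2,\ \frac{m'\alpha^2}2+\frac{N^2}{4m'}\Big\}\le\min\{n\alpha^2,\ N\alpha+1\}
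\]
nats. Take $\alpha=c\min\{1,\max\{\sqrt{p/n},\,p/N\}\}$. Fano's inequality shows that the error is at least $\alpha/2$ with probability at least $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
The upper bound is Theorem~\ref{thm:upper}(a) with $T_0=T$, since $\omega\to0$. For the lower bound, use Theorem~\ref{thm:lower}(a) with $h=\lceil N^{2/3}\rceil$, or with $h=\lceil N^{2/3}+T(1+\rho n)\rceil$ for $\Pgau$. In each case $h=o(p)$, so $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
Here $q=1/3$. Let $1<a<\frac32$. For $T=O(\log p)$, Theorem~\ref{thm:lower}(a) with $h=\lceil N^{2/3}\rceil$ gives $R_T(\Plin)\ge(1-o(1))3^{-T}$. So $T\ge(1-o(1))\log_9(n/p)$ is necessary. For fixed $T_0$ and $T=O(\log p)$ a multiple of $T_0$, Theorem~\ref{thm:upper}(a) gives error at most $(2^{1/T_0}/3)^T+O(\sqrt{p/n})$. Taking $T_0$ arbitrarily large gives the matching upper bound.

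Now let $a>\frac32$. By Theorem~\ref{thm:rate}, a fixed $T$ meets the target for large $p$ exactly when $T(a-\frac32)\ge\frac12(a-1)$.
\end{proof}

\end{document}
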